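# A short proof of the strong uniform consistency of a kernel conditional quantile estimator for censored and associated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djelladj and Tatachak (2019) gave almost sure uniform rates for kernel estimators of the conditional distribution function and quantiles of a right-censored lifetime, when the data are stationary and associated with exponentially decaying covariances. We give a short, self-contained proof in their model: smooth joint density, bounded pair densities, and independent censoring with a Lipschitz distribution function whose support extends beyond that of the lifetime. The main step is Chernoff's argument with the running product capped at 1. On compact sets where the covariate density is positive, and below the endpoint of the lifetime, we obtain the rate $h_1^2+h_2^2+\sqrt{\log n/(nh_1^d)}$ for bandwidths tending to zero with $\log^3n/(nh_1^d)\to0$. Quantiles at which the conditional density is bounded away from zero have the same rate. The term $n^{-\theta}$ of the original bound is thus unnecessary.

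**Keywords:** Association, Conditional quantile, Exponential inequality, Kaplan–Meier estimator, Right censoring.

**AMS Classification:** 62G05, 62G20, 60E15

## 1. Introduction

Let $\{(\mathbf X_i,T_i),\,i\ge1\}$ be a strictly stationary sequence, where $T_i\ge0$ is a lifetime with distribution function (df) $F_T$ and $\mathbf X_i\in\mathbb R^d$ is a covariate. The censoring times $C_i\ge0$ are independent and identically distributed (iid), are independent of this sequence, and have a Lipschitz df $G$. One observes $\mathbf X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$. Write $f$ for the density of $(\mathbf X_1,T_1)$ and $l$ for that of $\mathbf X_1$, and put

$$F_1(\mathbf x,t)=\int_{-\infty}^tf(\mathbf x,z)\,dz,\qquad F(t|\mathbf x)=\frac{F_1(\mathbf x,t)}{l(\mathbf x)},\qquad f(t|\mathbf x)=\frac{f(\mathbf x,t)}{l(\mathbf x)}.$$

The quantity to be estimated is the conditional quantile $\xi_p(\mathbf x)=\inf\{t:F(t|\mathbf x)\ge p\}$, $0<p<1$.

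We assume that the family of all coordinates of all the $(\mathbf X_i,T_i)$ is *associated*. This means that any two nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. We use three elementary facts from Esary *et al.* [7]. Independent variables are associated, a union of independent associated families is associated, and nondecreasing functions of associated variables are associated.

For censored iid data, Ould Saïd [15] obtained a uniform rate for a kernel estimator of $\xi_p$. The associated case is due to Djelladj and Tatachak [5], whose proof is the only one known to us. It imports the Bernstein-type inequality of Doukhan and Neumann [6], which is proved by cumulant techniques. It also imports a rate for the Kaplan–Meier estimator under association (Cai and Roussas [4]) and a rate for the kernel density estimator (Menni and Tatachak [13]). The inequality of [6] remains a standard tool in kernel estimation under dependence; see for instance Bertin *et al.* [1].

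The proof below needs none of these three results. Apart from the three facts on association, the only non-elementary result it quotes is Hoeffding's inequality for independent variables. It rests on three observations.

1. Chernoff's method on alternate blocks is classical; see Ioannides and Roussas [10] for associated variables and Wintenberger [16] for coupling coefficients. When only covariances are controlled, the error made in splitting off a block is multiplied by an exponentially large factor. Capping the running product at 1 removes that factor, and blocks of length $O(\log n)$ then suffice.
2. The smoothed estimator is an average of unsmoothed ones. The second bandwidth therefore enters only through the bias, and one argument treats both numerator and denominator.
3. Given the lifetimes, the censoring times are iid. The Kaplan–Meier estimator of $G$ can therefore be handled as in the independent case.

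On the logarithmic scale, the capped product is the reflected random walk of Lindley [12]. We have not seen it used for this purpose, although so simple a device may well be known. The other ingredients are standard and are credited where they appear.

Section 2 defines the estimators, Section 3 states the assumptions and results, and Section 4 contains the proofs. A simulation study of the estimator can be found in [5].

## 2. Notations and estimators

Put $\overline G=1-G$. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered observations and $\delta_{(i)}$ the corresponding indicators. The Kaplan–Meier estimator [11] of $\overline G$ is

$$\overline G_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big).$$

Given a kernel $K$ on $\mathbb R^d$, an integrated kernel $H$ on $\mathbb R$ and bandwidths $h_1,h_2>0$ depending on $n$, define

$$l_n(\mathbf x)=\frac1{nh_1^d}\sum_{i=1}^nK\Big(\frac{\mathbf x-\mathbf X_i}{h_1}\Big),\qquad 
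F_{1,n}(\mathbf x,t)=\frac1{nh_1^d}\sum_{i=1}^n\frac{\delta_i}{\overline G_n(Y_i)}K\Big(\frac{\mathbf x-\mathbf X_i}{h_1}\Big)H\Big(\frac{t-Y_i}{h_2}\Big).$$

With the convention $0/0=0$, the estimators studied in [5] are

$$F_n(t|\mathbf x)=\frac{F_{1,n}(\mathbf x,t)}{l_n(\mathbf x)},\qquad \xi_{p,n}(\mathbf x)=\inf\{t:F_n(t|\mathbf x)\ge p\}.$$

Replacing $\overline G_n$ by $\overline G$ gives the pseudo-estimators $\tilde F_{1,n}(\mathbf x,t)$ and $\tilde F_n(t|\mathbf x)$. Finally, set

$$r_n=\sqrt{\frac{\log n}{nh_1^d}}.$$

## 3. Assumptions and main results

Let $\tau_F$ and $\tau_G$ be the right endpoints of $F_T$ and $G$. As in [5], we suppose throughout that $\tau_F<\tau_G$ and that $\Omega\subset\mathbb R^d$ is a compact set with $\inf_\Omega l>0$. In particular,

$$0\le Y_i\le T_i\le\tau_F<\infty\quad\text{a.s.},\qquad \overline G(\tau_F)>0.$$

We keep the labels of [5] for the assumptions. The missing labels belong to conditions that are not needed.

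**A1′.** $h_1\to0$, $h_2\to0$ and $\log^3n/(nh_1^d)\to0$.

**A2.** $K$ is a compactly supported probability density, Hölder continuous of order $\alpha\in(0,1)$, with $\int u_jK(\mathbf u)\,d\mathbf u=0$ for $j=1,\dots,d$.

**A3.** $H(u)=\int_{-\infty}^uH^{(1)}(z)\,dz$, where $H^{(1)}$ is continuous and compactly supported, $\int H^{(1)}(z)\,dz=1$ and $\int zH^{(1)}(z)\,dz=0$.

**A5.** $f$ is bounded and twice continuously differentiable on $\mathbb R^{d+1}$.

**A6.** The pairs $(\mathbf X_i,\mathbf X_j)$, $i\ne j$, have densities bounded by a common constant.

**A8.** There are $\gamma_0,\gamma>0$ such that, for $i\neq j$,

$$\Lambda_{ij}:=\sum_{k,k'=1}^d\operatorname{Cov}(X_i^k,X_j^{k'})+2\sum_{k=1}^d\operatorname{Cov}(X_i^k,Y_j)+\operatorname{Cov}(Y_i,Y_j)\le\gamma_0e^{-\gamma|i-j|}.$$

**3.1. Remark.** Condition A1′ is weaker than A1 of [5], which requires $\log^5n/(nh_1^d)\to0$ and two further restrictions on the bandwidths. Condition A7 of [5] bounds the densities of $(\mathbf X_i,Y_i,\mathbf X_j,Y_j)$. It implies A6, by integrating the two $Y$ variables over $[0,\tau_F]$. Joint association of $(\mathbf X_i,T_i)$ and uniformity of the density bounds in $(i,j)$ are made explicit here; both are used in the proofs of [5].

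**3.2. Theorem.** *Under A1′, A2, A3, A5, A6 and A8,*

$$\sup_{\mathbf x\in\Omega}\sup_{t\in\mathbb R}\big|\tilde F_{1,n}(\mathbf x,t)-\mathbb E\tilde F_{1,n}(\mathbf x,t)\big|=O(r_n)\quad\text{a.s.}$$

**3.3. Theorem.** *Under the same assumptions, for every $\tau<\tau_F$,*

$$\sup_{\mathbf x\in\Omega}\sup_{t\le\tau}|F_n(t|\mathbf x)-F(t|\mathbf x)|=O\big(h_1^2+h_2^2+r_n\big)\quad\text{a.s.}$$

**3.4. Corollary.** *Under the same assumptions, if $p\in(0,1)$ and $\inf_{\mathbf x\in\Omega}f(\xi_p(\mathbf x)|\mathbf x)>0$, then*

$$\sup_{\mathbf x\in\Omega}|\xi_{p,n}(\mathbf x)-\xi_p(\mathbf x)|=O\big(h_1^2+h_2^2+r_n\big)\quad\text{a.s.}$$

**3.5. Remark.** By Remark 3.1, these statements contain the three results of [5] with the same numbers. The last two bounds in [5] carry an extra term $n^{-\theta}$, where $\theta$ must be small when $\gamma$ is small. Here the choice $h_1=h_2=(\log n/n)^{1/(d+4)}$ gives the rate $(\log n/n)^{2/(d+4)}$ for every $\gamma>0$.

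## 4. Auxiliary results and proofs

The assumptions of Theorem 3.2 are in force. We write $h=h_1$ and take $n$ so large that $h\le1\le nh^d$ and $r_n\le1$. The letter $c$ denotes constants that do not depend on $n$, $\mathbf x$ or $t$. Lipschitz constants refer to the $\ell^1$ norm, and $\|\Phi\|=\max\{\sup|\Phi|,\operatorname{Lip}\Phi\}$.

We begin with the exponential inequality.

**4.1. Lemma.** *Let $B_1,\dots,B_m$ be centred random variables with $|B_j|\le1$, and put $v=\sum_j\mathbb EB_j^2$. Let $\eta\geq0$ be such that*

$$\big|\operatorname{Cov}\big(\Phi(B_1,\dots,B_{j-1}),e^{B_j}\big)\big|\le\eta\qquad\text{whenever }2\le j\le m\text{ and }\|\Phi\|\le1.$$

*Then, for $a>0$,*

$$\mathbb P(B_1+\dots+B_m\ge a)\le me^v(e^{-a}+m\eta).$$

*Proof.* Define

$$V_0=e^{-a},\qquad V_j=\min\{1,V_{j-1}e^{B_j}\}.$$

Since $\log V_j=\min\{0,\log V_{j-1}+B_j\}$, induction shows that $\log V_j$ is a nonpositive 1-Lipschitz function of $(B_1,\dots,B_j)$. Hence $V_j=\Phi_j(B_1,\dots,B_j)$ with $\|\Phi_j\|\le1$. The hypothesis and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

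$$\mathbb EV_j\le\mathbb EV_{j-1}\,\mathbb Ee^{B_j}+\eta\le e^{\mathbb EB_j^2}\,\mathbb EV_{j-1}+\eta.$$

Therefore $\mathbb EV_j\le e^v(e^{-a}+m\eta)$ for all $j\le m$.

If none of $V_1,\dots,V_m$ equals 1, the cap never acts, so $e^{B_1+\dots+B_m-a}=V_m<1$. The probability in question is thus at most $\sum_j\mathbb P(V_j=1)\le\sum_j\mathbb EV_j$. □

Association enters only through the following inequality, which goes back to Newman [14]; see also Bulinski and Shashkin [3]. We include its usual proof.

**4.2. Lemma.** *Let $\mathbf U$ and $\mathbf V$ be random vectors such that $(\mathbf U,\mathbf V)$ is associated and the covariances $\operatorname{Cov}(U_k,V_{k'})$ exist. For bounded Lipschitz functions $\Phi$ and $\Psi$,*

$$|\operatorname{Cov}(\Phi(\mathbf U),\Psi(\mathbf V))|\le\operatorname{Lip}\Phi\,\operatorname{Lip}\Psi\sum_{k,k'}\operatorname{Cov}(U_k,V_{k'}).$$

*Proof.* We may take both Lipschitz constants equal to 1. Put $u=\sum U_k$ and $v=\sum V_{k'}$. Then $u\pm\Phi$ and $v\pm\Psi$ are nondecreasing functions of $(\mathbf U,\mathbf V)$, so

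$$0\le\operatorname{Cov}(u+\Phi,v-\Psi)+\operatorname{Cov}(u-\Phi,v+\Psi)=2\operatorname{Cov}(u,v)-2\operatorname{Cov}(\Phi,\Psi).$$

The same holds with $-\Phi$ in place of $\Phi$. □

We now introduce the unsmoothed sums. For real $t$, and for an extra symbol $t=*$, let

$$W_i(\mathbf x,t)=K\Big(\frac{\mathbf x-\mathbf X_i}h\Big)\frac{\mathbb 1_{\{T_i\le t\wedge C_i\}}}{\overline G(Y_i)},\qquad W_i(\mathbf x,*)=K\Big(\frac{\mathbf x-\mathbf X_i}h\Big),$$

and $S_n(\mathbf x,t)=(nh^d)^{-1}\sum_{i\le n}W_i(\mathbf x,t)$. All these $W_i$ lie in $[0,M]$, where $M=\sup K/\overline G(\tau_F)$. Clearly $S_n(\mathbf x,*)=l_n(\mathbf x)$.

We have $\mathbb 1_{\{T_i\le t\wedge C_i\}}=\delta_i\mathbb 1_{\{Y_i\le t\}}$ and $H((t-y)/h_2)=\int H^{(1)}(z)\mathbb 1_{\{y\le t-h_2z\}}dz$. Hence

$$\tilde F_{1,n}(\mathbf x,t)=\int H^{(1)}(z)\,S_n(\mathbf x,t-h_2z)\,dz.\tag{4.1}$$

Integrating out $C_i$ first, we also get, for real $t$,

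$$\mathbb ES_n(\mathbf x,t)=\int K(\mathbf u)F_1(\mathbf x-h\mathbf u,t)\,d\mathbf u.\tag{4.2}$$

**4.3. Lemma.** *Let $\beta=\alpha\gamma/(2+\alpha)$. Fix $\mathbf x$ and $t\in[0,\tau_F]\cup\{*\}$, and write $W_i=W_i(\mathbf x,t)$ and $W_I=(W_i)_{i\in I}$.*

*(i) If $I,J\subset\{1,\dots,n\}$ are at distance at least $k\ge1$, and $\Phi,\Psi$ are Lipschitz on $[0,M]^I$ and $[0,M]^J$, then*

$$|\operatorname{Cov}(\Phi(W_I),\Psi(W_J))|\le c\,\|\Phi\|\,\|\Psi\|\,|I|\,|J|\,h^{-2}e^{-\beta k}.$$

*(ii) For every $I\subset\{1,\dots,n\}$, $\operatorname{Var}\big(\sum_{i\in I}W_i\big)\le c|I|h^d$.*

*Proof.* (i) Assume $\|\Phi\|=\|\Psi\|=1$, and first let $t$ be real. The vectors $\mathbf Z_i=(\mathbf X_i,Y_i,t\wedge C_i)$ form an associated sequence, by the three facts recalled in Section 1. For $i\ne j$, $C_i$ is independent of $\mathbf Z_j$. The covariances between the coordinates of $\mathbf Z_i$ and those of $\mathbf Z_j$ therefore add up to $(\Lambda_{ij}+\Lambda_{ji})/2\le\gamma_0e^{-\gamma|i-j|}$.

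The variable $W_i$ is not a Lipschitz function of $\mathbf Z_i$, so we smooth it. For $0<\varepsilon\le1$, the function $K^\varepsilon(\mathbf u)=\int_{[0,1]^d}K(\mathbf u+\varepsilon\mathbf v)\,d\mathbf v$ satisfies $|K-K^\varepsilon|\le c\varepsilon^\alpha$ and $\operatorname{Lip}K^\varepsilon\le c/\varepsilon$. Put

$$W_i^\varepsilon=K^\varepsilon\Big(\frac{\mathbf x-\mathbf X_i}h\Big)\frac{\min\{1,(t\wedge C_i-Y_i)_+/\varepsilon\}}{\overline G(Y_i\wedge\tau_F)}.$$

This is a function of $\mathbf Z_i$ with values in $[0,M]$ and Lipschitz constant at most $c/(\varepsilon h)$. The numerator of the fraction equals $\mathbb 1_{\{T_i\le t\wedge C_i\}}$ unless $0\le t\wedge C_i-T_i<\varepsilon$. Conditioning on $C_i$ and using the boundedness of $f$, we obtain

$$\mathbb E|W_i-W_i^\varepsilon|\le c\varepsilon^\alpha+c\,\mathbb E\Big[K\Big(\frac{\mathbf x-\mathbf X_i}h\Big)\mathbb 1_{\{0\le t\wedge C_i-T_i<\varepsilon\}}\Big]\le c\varepsilon^\alpha+ch^d\varepsilon\le c\varepsilon^\alpha.$$

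Replacing every $W_i$ by $W_i^\varepsilon$ thus changes the covariance by at most $c(|I|+|J|)\varepsilon^\alpha$. By Lemma 4.2, the new covariance is at most $c|I||J|(\varepsilon h)^{-2}e^{-\gamma k}$ in absolute value. The choice $\varepsilon=e^{-\gamma k/(2+\alpha)}$ proves (i). For $t=*$, the same argument applies with $\mathbf Z_i=\mathbf X_i$ and $W_i^\varepsilon=K^\varepsilon((\mathbf x-\mathbf X_i)/h)$.

(ii) Since $l\le\tau_F\sup f$, we have $\mathbb EW_i\le ch^d$ and $\mathbb EW_i^2\le ch^d$. For $i\ne j$, A6 gives $\mathbb EW_iW_j\le ch^{2d}$, and so $|\operatorname{Cov}(W_i,W_j)|\le ch^{2d}$. As in [5], we take a geometric mean of this bound and the one in (i):

$$|\operatorname{Cov}(W_i,W_j)|\le c\,(h^{2d})^{3/4}\big(h^{-2}e^{-\beta|i-j|}\big)^{1/4}\le ch^de^{-\beta|i-j|/4}.$$

The last step uses $d\ge1$. Summing over $i,j\in I$ proves (ii). □

To pass from a grid to an interval, we use the following fact twice. If $\varphi$ is a nondecreasing function minus a $c$-Lipschitz function, then

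$$\varphi(s)-c(s'-s)\le\varphi(t)\le\varphi(s')+c(s'-s)\qquad\text{for }s\le t\le s'.\tag{4.3}$$

**4.4. Proposition.** *Almost surely,*

$$\sup_{\mathbf x\in\Omega}\ \sup_{t\in\mathbb R\cup\{*\}}|S_n(\mathbf x,t)-\mathbb ES_n(\mathbf x,t)|=O(r_n).$$

*Proof.* The sum $S_n(\mathbf x,t)$ vanishes for $t<0$ and is constant for $t\ge\tau_F$, so we only consider $t\in[0,\tau_F]\cup\{*\}$. Fix such a $t$ and $\mathbf x\in\Omega$. Let $A,\kappa>0$ be constants to be chosen.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $L=\lceil\kappa\log n\rceil$, the last one possibly shorter. Let $I_1,\dots,I_m$ be either the odd-numbered or the even-numbered blocks. For a fixed choice of sign, put

$$B_j=\pm r_n\sum_{i\in I_j}(W_i-\mathbb EW_i).$$

By A1′, $r_nLM\le1$ for large $n$, so $|B_j|\le1$. By Lemma 4.3(ii),

$$v=\sum_j\mathbb EB_j^2\le c_0r_n^2nh^d=c_0\log n,$$

where $c_0$ does not depend on $A$ or $\kappa$.

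If $\|\Phi\|\le1$, then $\Phi(B_1,\dots,B_{j-1})$ is a function of $W_{I_1\cup\dots\cup I_{j-1}}$ of norm at most 1. Likewise, $e^{B_j}$ is a function of $W_{I_j}$ of norm at most $e$ on $[0,M]^{I_j}$. The two index sets are at distance at least $L$, and $h^{-1}\le n$. By Lemma 4.3(i), Lemma 4.1 applies with $\eta=cn^{4-\beta\kappa}$ and gives

$$\mathbb P\Big(\sum_jB_j\ge A\log n\Big)\le n^{1+c_0}\big(n^{-A}+cn^{5-\beta\kappa}\big).$$

Choose $A=c_0+3d/\alpha+4$ and $\kappa=(A+5)/\beta$. Add the bounds for the two signs and the two families of blocks, and note that $\log n/(r_nnh^d)=r_n$. For large $n$, uniformly in $(\mathbf x,t)$, we get

$$\mathbb P\big(|S_n(\mathbf x,t)-\mathbb ES_n(\mathbf x,t)|\ge2Ar_n\big)\le cn^{-3d/\alpha-3}.\tag{4.4}$$

Now let $\mathbf x$ range over an $n^{-3/\alpha}$-net of $\Omega$ with $O(n^{3d/\alpha})$ points, and let $t$ range over $\{k\tau_F/n:0\le k\le n\}\cup\{*\}$. By (4.4) and the Borel–Cantelli lemma, the maximum of $|S_n-\mathbb ES_n|$ over this grid is $O(r_n)$ a.s.

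Moving $\mathbf x$ to the nearest point of the net changes $S_n$ and $\mathbb ES_n$ by at most $ch^{-d-\alpha}n^{-3}\le c/n$. As a function of real $t$, $S_n$ is nondecreasing, while $\mathbb ES_n$ is $(\sup f)$-Lipschitz by (4.2). By (4.3), the supremum exceeds the maximum over the grid by at most $c/n=O(r_n)$. □

**Proof of Theorem 3.2.** By (4.1), the supremum in the theorem is at most $\int|H^{(1)}|$ times the supremum in Proposition 4.4. □

It remains to replace $\overline G$ by $\overline G_n$. For iid data, the next rate is due to Földes and Rejtő [8]. We use the classical comparison with the empirical cumulative hazard (Breslow and Crowley [2]), conditionally on the lifetimes.

**4.5. Lemma.** *For $0<b<\tau_F$,*

$$\sup_{0\le t\le b}\Big|\frac1{\overline G_n(t)}-\frac1{\overline G(t)}\Big|=O\Big(\sqrt{\frac{\log n}n}\Big)\quad\text{a.s.}$$

*Proof.* The function $\Gamma=-\log\overline G$ is Lipschitz on $[0,b]$, and $\Gamma(0)=0$. Put

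$$R_n(s)=\frac1n\sum_{i=1}^n\mathbb 1_{\{Y_i\ge s\}},\qquad N_n(s)=\frac1n\sum_{i=1}^n(1-\delta_i)\mathbb 1_{\{Y_i\le s\}},\qquad D_n(s)=N_n(s)-\int_0^sR_n\,d\Gamma.$$

*Step 1: $R_n(b)$ stays away from zero.* Let $g(y)=\min\{1,(y-b)_+\}$. Then $\mu=\mathbb Eg(Y_1)>0$ and $R_n(b)\ge n^{-1}\sum_ig(Y_i)$. All terms of $\Lambda_{ij}$ are nonnegative, so Lemma 4.2 and A8 show that this average has variance $O(1/n)$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $R_{2^k}(b)\ge\mu/2$ for large $k$. Since $nR_n(b)$ is nondecreasing in $n$, we get $R_n(b)\ge\mu/4$ for large $n$.

*Step 2: $D_n$ is small.* For $s\le b$, $D_n(s)$ is the average of the bounded variables

$$\mathbb 1_{\{C_i\le s,\ C_i<T_i\}}-\Gamma(s\wedge T_i\wedge C_i).$$

Given all the lifetimes, these variables are independent. They are also centred, because both terms have conditional mean $G(s\wedge T_i)=\int_0^{s\wedge T_i}\overline G\,d\Gamma$.

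Hoeffding's inequality [9] states that an average of $n$ independent centred variables bounded by $c$ exceeds $u$ in absolute value with probability at most $2e^{-nu^2/(2c^2)}$. Applied conditionally, it gives $\mathbb P(|D_n(s)|>A'\sqrt{\log n/n})\le2n^{-3}$ for a suitable constant $A'$. The Borel–Cantelli lemma on the grid $\{kb/n:0\le k\le n\}$, followed by (4.3), yields

$$\sup_{[0,b]}|D_n|=O\big(\sqrt{\log n/n}\big)\quad\text{a.s.}$$

*Step 3: conclusion.* Since $G$ is continuous, a censored observation is almost surely tied with no other observation. Thus $\overline G_n(t)$ is the product of the factors $1-1/(nR_n(Y_i))$ over the censored $Y_i\le t$. We have $|\log(1-u)+u|\le u^2$ on $[0,1/2]$. Together with Step 1, this gives, uniformly in $t\le b$,

$$-\log\overline G_n(t)=\int_{[0,t]}\frac{dN_n}{R_n}+O(1/n)=\Gamma(t)+\int_{[0,t]}\frac{dD_n}{R_n}+O(1/n).$$

On $[0,b]$, the function $1/R_n$ is positive, nondecreasing and at most $4/\mu$. Summation by parts bounds the last integral by $(8/\mu)\sup_{[0,b]}|D_n|$ in absolute value. Apply Step 2 and exponentiate. □

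**Proof of Theorem 3.3.** Choose a positive $b\in(\tau,\tau_F)$. For large $n$, $H((t-Y_i)/h_2)=0$ whenever $t\le\tau$ and $Y_i>b$. The kernel weights are nonnegative and sum to at most 1, so Lemma 4.5 gives

$$\sup_{\mathbf x\in\Omega}\sup_{t\le\tau}|F_n(t|\mathbf x)-\tilde F_n(t|\mathbf x)|\le\sup|H|\;\sup_{[0,b]}\Big|\frac1{\overline G_n}-\frac1{\overline G}\Big|=O(r_n)\quad\text{a.s.}\tag{4.5}$$

Next we bound the bias. By (4.1) and (4.2),

$$\mathbb E\tilde F_{1,n}(\mathbf x,t)=\iint K(\mathbf u)H^{(1)}(z)F_1(\mathbf x-h_1\mathbf u,t-h_2z)\,d\mathbf u\,dz,$$

and similarly $\mathbb El_n(\mathbf x)=\int K(\mathbf u)\,l(\mathbf x-h_1\mathbf u)\,d\mathbf u$.

The density $f$ is of class $\mathcal C^2$ and vanishes for $t\notin[0,\tau_F]$. Hence $F_1$ and $l=F_1(\cdot,\tau_F)$ are of class $\mathcal C^2$, with second derivatives bounded for $\mathbf x$ in any compact set, uniformly in $t$. In Taylor's formula the linear terms integrate to zero, by A2 and A3. The two biases are therefore $O(h_1^2+h_2^2)$, uniformly on $\Omega\times\mathbb R$.

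By Theorem 3.2 and Proposition 4.4 with $t=*$, both $\tilde F_{1,n}-F_1$ and $l_n-l$ are almost surely $O(h_1^2+h_2^2+r_n)$, uniformly on $\Omega\times\mathbb R$. In particular, $\inf_\Omega l_n\ge\frac12\inf_\Omega l$ for large $n$. The theorem now follows from (4.5) and the identity

$$\tilde F_n(t|\mathbf x)-F(t|\mathbf x)=\frac{\tilde F_{1,n}(\mathbf x,t)-F_1(\mathbf x,t)-F(t|\mathbf x)\,\big(l_n(\mathbf x)-l(\mathbf x)\big)}{l_n(\mathbf x)}.\qquad\square$$

**Proof of Corollary 3.4.** The functions $F(t|\mathbf x)$ and $f(t|\mathbf x)$ are uniformly continuous on $\Omega\times\mathbb R$, with $F(0|\mathbf x)=0$ and $F(\tau_F|\mathbf x)=1$. Hence $F(\xi_p(\mathbf x)|\mathbf x)=p$ and $\sup_\Omega\xi_p<\tau_F$. Moreover, there are $c_1,\eta_0>0$ such that $\tau:=\sup_\Omega\xi_p+\eta_0<\tau_F$ and

$$f(t|\mathbf x)\ge c_1\qquad\text{whenever }\mathbf x\in\Omega\text{ and }|t-\xi_p(\mathbf x)|\le\eta_0.$$

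Let $e_n$ be the supremum in Theorem 3.3 for this $\tau$. Almost surely, $e_n/c_1<\eta_0$ for large $n$. For $e_n/c_1<\eta\le\eta_0$ and $\mathbf x\in\Omega$, we then have

$$F_n(\xi_p(\mathbf x)+\eta\,|\,\mathbf x)\ge p+c_1\eta-e_n>p,$$

while $F_n(t|\mathbf x)\le p-c_1\eta+e_n<p$ for every $t\le\xi_p(\mathbf x)-\eta$. Therefore $|\xi_{p,n}(\mathbf x)-\xi_p(\mathbf x)|\le\eta$. Letting $\eta$ decrease to $e_n/c_1$ gives $\sup_\Omega|\xi_{p,n}-\xi_p|\le e_n/c_1$, and Theorem 3.3 completes the proof. □
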